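# A Short Proof of Consistency for Fixed Grid Estimators of the Distribution of Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed grid estimators recover a distribution of random coefficients by fitting weights on a prespecified set of points. Fox, Kim and Yang (2016) prove that the least squares and likelihood versions are consistent in the weak topology. They assume an identified model, a compact space of distributions, a continuous population criterion, nested grids that become dense at a restricted rate and, for the likelihood, choice probabilities bounded away from zero. This paper proves their theorem under the same assumptions, with one short argument for both criteria. The argument replaces the criterion by a tangent plane, so that only one sample mean per grid point has to be controlled. Chebyshev's inequality is the only probabilistic tool. It suffices that the number of grid points be of smaller order than the sample size.

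Keywords: Random coefficients, mixtures, discrete choices, sieve estimation, convexity

## 1 Introduction

Agents with the same observed characteristics often make different choices. Structural models account for this by letting a parameter vector $\beta$ vary across agents. If an agent of type $\beta$ facing explanatory variables $x$ picks outcome $j$ with probability $g_j(x,\beta)$, then a population with type distribution $F$ picks it with probability

$$P_j(x,F)=\int g_j(x,\beta)\,dF(\beta),\qquad j=1,\dots,J. \tag{1}$$

The function $g$ is known, and the true distribution $F_0$ is to be estimated from $N$ observations. The estimators of Bajari, Fox and Ryan (2007), Train (2008) and Fox, Kim, Ryan and Bajari (2011) fix $R$ values of $\beta$ and choose their weights by least squares or maximum likelihood.

The main theorem of Fox, Kim and Yang (2016), hereafter FKY, is that both estimators converge weakly to $F_0$, in probability, as the grid is refined. It appears as their Theorem 1 and Corollary 1, and its assumptions are restated in Section 4. FKY check the conditions of a general sieve lemma of Chen and Pouzo (2012), once for each criterion. Their central step is a uniform law of large numbers, which they obtain from an entropy theorem of Pollard (1984) and a bracketing bound of van der Vaart and Wellner (1996).

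This paper proves the theorem without a sieve lemma, an entropy bound or a uniform law for the criterion. Cover the distributions far from $F_0$ by finitely many convex balls. On each ball, take the tangent to the criterion at the distribution that is best *in the population*. In the sample, the criterion lies above this tangent, by convexity. In the population, the tangent stays above the minimum over the ball, by the first-order condition. The tangent is linear in $F$, so its sampling error is a weighted average of its errors at the $R$ grid points. Chebyshev's inequality makes all these errors small when $R/N\to0$, which is weaker than FKY's requirement that $R\log R/N\to0$.

There are other routes to results of this kind. The classical proofs for mixtures, by Kiefer and Wolfowitz (1956) and Pfanzagl (1988), are streamlined in Chen (2017). They use continuity in $F$ of the likelihood of an individual observation, whereas FKY assume only continuity of the population criterion. For least squares, the shortest alternative I know bounds all $R^2$ entries of a sample Gram matrix by an exponential inequality, as in Juditsky and Nemirovski (2000) and Greenshtein and Ritov (2004); Lecué (2013) gives sharp risk bounds. That argument is tied to the quadratic loss. The usual way to include the likelihood adds symmetrization and a contraction inequality (Bartlett and Mendelson 2002). The proof here needs only the variances of $R$ sample means and treats the two losses identically. Later work on the fixed grid estimator studies error bounds for the weights under eigenvalue conditions (Heiss, Hetzenecker and Osterhaus 2022) and inference on functionals (Kong, Osterhaus and Pen 2026).

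The ingredients have precedents. The finite cover is due to Wald (1949). Separating the truth from convex pieces of the alternative follows Le Cam (1973) and Birgé (1983). First-order conditions at the best element of a convex model are used by Patilea (2001). The closest use of tangents that I know is in Carmon, Livni and Yehudayoff (2023), who control empirical risk minimizers through the tangent at the global population optimum, together with a concentration bound for the Bregman remainder. Here the tangent is taken at the optimum of each excluded ball, so the remainder can be discarded.

Section 2 gives two examples and Section 3 defines the estimators. Section 4 states the consistency theorem. Section 5 extends it to larger grids and, for least squares, to homogeneous parameters that enter in a Lipschitz way. The appendices contain the proofs; the main theorem uses only Appendices A and B.1.

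## 2 Examples of Mixture Models

**Example 1. (logit)** With $x=(x_1,\dots,x_J)$ and $x_1=0$, let $g_j(x,\beta)=\exp(x_j'\beta)/\sum_{k}\exp(x_k'\beta)$. This function is smooth in $\beta$. It is bounded away from zero when $x$ and $\beta$ are bounded.

**Example 2. (binary choice)** With $J=2$ and an intercept included in $x$, let $g_2(x,\beta)=1[x'\beta\ge0]$. This function is discontinuous in $\beta$ and takes the value zero.

Models like the second are the reason not to assume that $g$ is continuous. Section 6 of FKY discusses when such examples satisfy the identification and continuity assumptions below.

## 3 Estimator

Let $\mathcal B\subseteq\mathbb R^K$ be the space of types. The vector $g=(g_1,\dots,g_J)$ is jointly measurable, with nonnegative entries that sum to one. Write $P(x,F)$ for the vector of probabilities (1). An observation is a pair $(y,x)$, where $y_j=1$ if outcome $j$ occurs and $y_j=0$ otherwise.

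For each $R$, the researcher fixes a nonrandom grid $\mathcal B_R=(\beta^1,\dots,\beta^R)$ of points in $\mathcal B$. The distributions on that grid form the set

$$\mathcal F_R=\Big\{\sum_{r=1}^R\theta^r\delta_{\beta^r}\ :\ \theta^r\ge0,\ \sum_{r=1}^R\theta^r=1\Big\},$$

where $\delta_\beta$ is a point mass. The least squares and likelihood losses are, respectively,

$$\ell(y,p)=\frac1J\|y-p\|^2\qquad\text{and}\qquad \ell(y,p)=-\sum_{j=1}^Jy_j\log p_j .$$

For either loss, the sample and population criteria are

$$\hat Q_N(F)=\frac1N\sum_{i=1}^N\ell\big(y_i,P(x_i,F)\big),\qquad Q(F)=E\,\ell\big(y,P(x,F)\big).$$

The estimator is any $\hat F_N\in\mathcal F_{R(N)}$ such that

$$\hat Q_N(\hat F_N)\le\inf_{F\in\mathcal F_{R(N)}}\hat Q_N(F)+\nu_N, \tag{2}$$

where the optimization error $\nu_N$ tends to zero in probability.

## 4 Consistency in Function Space

The Lévy-Prokhorov distance $d_{\rm LP}(F,F')$ is the infimum of the $\eta>0$ for which

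$$F(A)\le F'(A^\eta)+\eta\quad\text{and}\quad F'(A)\le F(A^\eta)+\eta\quad\text{for all Borel }A\subseteq\mathcal B, \tag{3}$$

where $A^\eta$ is the open $\eta$-neighborhood of $A$. It metrizes weak convergence of distributions on $\mathcal B$ (Billingsley 1999, Theorem 6.8). The following assumptions are those of FKY.

**Assumption 1.**

1. $\mathcal F$ is a weakly compact set of distributions on $\mathcal B$, and $F_0\in\mathcal F$.
2. The observations $(y_i,x_i)$ are i.i.d.
3. $\beta$ is independent of $x$, so that $E[y\mid x]=P(x,F_0)$.
4. If $F\in\mathcal F$ and $F\ne F_0$, then $P(x,F)\neq P(x,F_0)$ with positive probability.
5. $Q$ is continuous on $\mathcal F$.

**Condition 1.**

1. For each $\beta\in\mathcal B$, the distance from $\beta$ to $\mathcal B_R$ tends to zero as $R\to\infty$.
2. $\mathcal F_R\subseteq\mathcal F_{R+1}\subseteq\mathcal F$ for every $R$.
3. $R(N)\to\infty$ and $R(N)/N\to0$.

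This is FKY's condition on the grids, with the growth restriction in part 3 relaxed.

**Theorem 1.** *Let Assumption 1 and Condition 1 hold. For the likelihood loss, assume also that there is a $c>0$ with $P_j(x,F)\ge c$ for all $j$, $x$ and $F\in\mathcal F$. Then, for either loss, $d_{\rm LP}(\hat F_N,F_0)\xrightarrow{p}0$.*

The proof is in Appendix B.1. The least squares case contains FKY's Theorem 1, and the likelihood case contains their Corollary 1.

*Remark 1.* The minimizer need not be unique. It need not be measurable either, if probabilities involving $\hat F_N$ are read as outer probabilities.

*Remark 2.* In FKY's Corollary 1, Assumption 1.5 could refer to either population criterion. Theorem 1 covers both readings. When $P_j\ge c$, continuity of the least squares criterion implies continuity of the likelihood criterion, as shown at the end of Appendix A.

## 5 Extensions

### 5.1 Larger Grids

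Using Hoeffding's inequality in place of Chebyshev's allows many more grid points than observations. Logarithmic dependence on $R$ is familiar from the aggregation literature cited in the introduction.

**Corollary 1.** *Theorem 1 remains true when $R(N)/N\to0$ is replaced by $\log R(N)/N\to0$. If in addition $\nu_N\to0$ almost surely, then $d_{\rm LP}(\hat F_N,F_0)\to0$ almost surely.*

The proof is in Appendix B.2.

### 5.2 Models with Homogeneous Parameters

Let the model $g(x,\beta,\gamma)$ also depend on a parameter $\gamma$ shared by all agents. Define $P(x,F,\gamma)$ and the least squares criteria $\hat Q_N(\gamma,F)$ and $Q(\gamma,F)$ accordingly. Let $(\hat\gamma_N,\hat F_N)$ minimize $\hat Q_N$ over $\Gamma\times\mathcal F_{R(N)}$, up to an error $\nu_N\xrightarrow{p}0$.

**Assumption 2.**

1. $\Gamma$ is a compact subset of a Euclidean space and contains $\gamma_0$. Assumptions 1.1–1.3 hold for the model $g(x,\beta,\gamma_0)$.
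2. If $(\gamma,F)\in\Gamma\times\mathcal F$ differs from $(\gamma_0,F_0)$, then $P(x,F,\gamma)\ne P(x,F_0,\gamma_0)$ with positive probability.
3. $Q(\gamma,\cdot)$ is continuous on $\mathcal F$ for each $\gamma$.
4. $|g_j(x,\beta,\gamma)-g_j(x,\beta,\gamma')|\le L(x)\|\gamma-\gamma'\|$ for all arguments, where $EL(x)<\infty$.

**Theorem 2.** *Under Assumption 2 and Condition 1, the least squares estimator satisfies $\hat\gamma_N\xrightarrow{p}\gamma_0$ and $d_{\rm LP}(\hat F_N,F_0)\xrightarrow{p}0$.*

The proof is in Appendix B.3. This result corresponds to the Lipschitz case of FKY's extension to homogeneous parameters (their Theorem 2 under Assumption 2.5.a). I do not treat their other case, in which $\gamma$ enters an indicator function. Theorem 1 does allow $\beta$ to enter an indicator function.

## 6 Conclusion

FKY's consistency theorem follows from compactness, the first-order condition of a convex problem and a variance bound at each grid point. The same argument serves for least squares and likelihood, because both criteria are convex functions of probabilities that are linear in the mixing distribution.

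## A The Population Problem

**Lemma 1.** *Under the hypotheses of Theorem 1:*

*(a) $\mathcal F$ is convex, and $\bigcup_R\mathcal F_R$ is dense in it.*

*(b) Closed $d_{\rm LP}$-balls in $\mathcal F$ are convex.*

*(c) $Q(F)>Q(F_0)$ for every $F\in\mathcal F$ other than $F_0$.*

*Proof.* (a) Let $\beta$ have any distribution $F$ on $\mathcal B$. Round $\beta$ to the nearest point of $\mathcal B_R$, breaking ties by the lowest index. The rounded vector has its distribution in $\mathcal F_R$. By Condition 1.1 it converges to $\beta$, so its distribution converges weakly to $F$. Since $\mathcal F$ is closed and contains each $\mathcal F_R$, it consists of all distributions on $\mathcal B$. Both claims follow.

(b) We have $d_{\rm LP}(F,F')\le\rho$ exactly when (3) holds for every $\eta>\rho$. For fixed $F'$, these are linear inequalities in $F$.

(c) Since $E[y\mid x]=P(x,F_0)$, the difference $Q(F)-Q(F_0)$ is the expectation of

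$$\frac1J\|P(x,F)-P(x,F_0)\|^2\qquad\text{or}\qquad\sum_jP_j(x,F_0)\log\frac{P_j(x,F_0)}{P_j(x,F)},$$

depending on the loss. Both expressions are positive when $P(x,F)\ne P(x,F_0)$ and zero otherwise. For the second, use $\log u\ge1-1/u$, which is strict unless $u=1$. Assumption 1.4 completes the proof. □

*Proof of the claim in Remark 2.* Suppose the least squares criterion $Q^{\rm LS}$ is continuous, and let $F_n\to F$ in $\mathcal F$. Lemma 1(a) does not use Assumption 1.5, so $(F_n+F)/2\in\mathcal F$. By the parallelogram identity,

$$\frac1{2J}E\|P(x,F_n)-P(x,F)\|^2=Q^{\rm LS}(F_n)+Q^{\rm LS}(F)-2Q^{\rm LS}\Big(\frac{F_n+F}2\Big)\to0.$$

The logarithm is Lipschitz on $[c,1]$, so the likelihood criterion at $F_n$ converges to its value at $F$. □

## B Proofs of Consistency

### B.1 Proof of Theorem 1

Both losses are convex and continuously differentiable in $p$. The loss and its gradient $\nabla\ell$ in $p$ are bounded on the set of probability vectors, restricted to $p_j\ge c$ in the likelihood case. This subsection uses no other property of the losses, apart from Lemma 1(c).

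**Lemma 2.** *Let $C\subseteq\mathcal F$ be nonempty, compact and convex, let $Q$ be continuous on $C$, and put $m=\min_CQ$. There is a constant $M$ such that, for all $N$, $R$ and $t>0$, with probability at least $1-RM^2/(Nt^2)$,*

$$\hat Q_N(F)>m-t\qquad\text{for all }F\in C\cap\mathcal F_R .$$

*Proof.* Let $G$ minimize $Q$ on $C$. Put $p(x)=P(x,G)$ and

$$h(y,x,\beta)=\ell\big(y,p(x)\big)+\nabla\ell\big(y,p(x)\big)'\big(g(x,\beta)-p(x)\big).$$

This function is nonrandom and bounded in absolute value by some $M$. For fixed $\beta$, write $\hat h_N(\beta)$ for its sample mean and $\bar h(\beta)$ for its expectation.

The integral $\int h(y,x,\beta)\,dF(\beta)$ is the tangent to $\ell(y,\cdot)$ at $p(x)$, evaluated at $P(x,F)$. A convex function lies above its tangents, so

$$\hat Q_N(F)\ge\int\hat h_N\,dF. \tag{4}$$

If $F\in C$, the segment from $G$ to $F$ lies in $C$. Since $G$ is a minimizer,

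$$0\le\lim_{s\downarrow0}\frac{Q\big((1-s)G+sF\big)-Q(G)}s=E\Big[\nabla\ell\big(y,p(x)\big)'\big(P(x,F)-p(x)\big)\Big]=\int\bar h\,dF-m. \tag{5}$$

The two equalities follow from bounded convergence and Fubini's theorem. For $F=\sum_r\theta^r\delta_{\beta^r}\in C$, (4) and (5) give

$$\hat Q_N(F)-m\ \ge\ \sum_{r=1}^R\theta^r\big(\hat h_N(\beta^r)-\bar h(\beta^r)\big)\ \ge\ \min_{r\le R}\big(\hat h_N(\beta^r)-\bar h(\beta^r)\big). \tag{6}$$

Each of these $R$ differences has mean zero and variance at most $M^2/N$. By Chebyshev's inequality, each is at most $-t$ with probability at most $M^2/(Nt^2)$. Summing over $r$ proves the lemma. □

*Proof of Theorem 1.* Fix $\varepsilon>0$. The compact set $\{F\in\mathcal F:d_{\rm LP}(F,F_0)\ge\varepsilon\}$ is covered by finitely many closed balls of radius $\varepsilon/2$ centered in it. It suffices to show that $\Pr(\hat F_N\in C)\to0$ for each such ball $C$.

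The ball $C$ is compact and convex, and it omits $F_0$. Hence $m=\min_CQ>Q(F_0)$ by Lemma 1(c). By Lemma 1(a) and continuity of $Q$, some $H\in\bigcup_R\mathcal F_R$ has $Q(H)=m-2t$ with $t>0$. For large $N$ we have $H\in\mathcal F_{R(N)}$, so (2) and the weak law of large numbers give

$$\hat Q_N(\hat F_N)\le\hat Q_N(H)+\nu_N\xrightarrow{p}m-2t. \tag{7}$$

On the other hand, $R(N)/N\to0$. So by Lemma 2, with probability approaching one, $\hat Q_N>m-t$ throughout $C\cap\mathcal F_{R(N)}$. Therefore $\Pr(\hat F_N\in C)\to0$. □

### B.2 Proof of Corollary 1

Hoeffding (1963, Theorem 2) implies that the mean of $N$ i.i.d. variables in $[-M,M]$ falls short of its expectation by $t$ or more with probability at most $\exp(-Nt^2/(2M^2))$. Applied in (6), this bounds the failure probability in Lemma 2 by $R\exp(-Nt^2/(2M^2))$. If $\log R(N)/N\to0$, the bound tends to zero, and the proof of Theorem 1 applies unchanged.

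The bound is also summable in $N$. By the Borel–Cantelli lemma, almost surely the conclusion of Lemma 2 holds for all large $N$. If $\nu_N\to0$ almost surely, the strong law makes the limit in (7) almost sure. Thus, almost surely, $\hat F_N$ eventually avoids each of the finitely many balls. Take $\varepsilon=1/k$ for $k=1,2,\dots$. □

### B.3 Proof of Theorem 2

Lemma 1(a) and (b) are unaffected by $\gamma$. Fix $(\gamma_1,F_1)\ne(\gamma_0,F_0)$. The calculation in Lemma 1(c) gives $Q(\gamma_1,F_1)>Q(\gamma_0,F_0)$. By Assumption 2.3, there is a closed ball $C$ of positive radius around $F_1$ with

$$m=\min_{F\in C}Q(\gamma_1,F)>Q(\gamma_0,F_0).$$

Choose $H\in\bigcup_R\mathcal F_R$ with $Q(\gamma_0,H)=m-3t$ and $t>0$. Assumption 2.4 gives, for all $\gamma$ and $F$,

$$\big|\hat Q_N(\gamma,F)-\hat Q_N(\gamma_1,F)\big|\le\|\gamma-\gamma_1\|\,\frac2N\sum_{i=1}^NL(x_i).$$

Let $U$ be the ball in $\Gamma$ around $\gamma_1$ of radius $t/(2EL(x)+1)$. With probability approaching one, the right side is at most $t$ throughout $U$.

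The proof of Lemma 2 does not require the model to be correctly specified, so the lemma applies to $g(x,\beta,\gamma_1)$. Hence, with probability approaching one, $\hat Q_N>m-2t$ throughout $U\times(C\cap\mathcal F_{R(N)})$. But for large $N$,

$$\hat Q_N(\hat\gamma_N,\hat F_N)\le\hat Q_N(\gamma_0,H)+\nu_N\xrightarrow{p}m-3t.$$

So the estimator lies in $U\times C$ with probability tending to zero. The complement in $\Gamma\times\mathcal F$ of any open neighborhood of $(\gamma_0,F_0)$ is compact, and finitely many sets $U\times C$ cover it. □
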